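\documentclass[11pt]{article}
\usepackage{a4wide,amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\title{On price-induced greedy matchings under independent arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts one price per item, once and for all. Buyers with unit budgets then come one by one. Each wants a known pair of items and takes it if it is available and affordable, so the sales form a greedy matching in the graph of affordable pairs. D\"urr, Mari and Schmidt-Kraepelin showed that against an adversarial order, prices cannot guarantee more than $3/5$ of a maximum matching, and their lower bound tends to $1/2$. A random order without prices guarantees only $1/2$. We ask what prices achieve when the buyers do not coordinate, that is, when their arrival times are independent with known distributions.

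In this model, which includes the uniformly random order, we show that prices guarantee a ratio of $0.614$ on all graphs, where $2/3$ is an upper bound, and of $0.68$ on bipartite graphs. If the order is fixed and known, the best guarantees are exactly $2/3$ and $1$. Moreover, if the graph has a simple $k$-regular spanning subgraph, then the ratio is $1-O(k^{-1/3}\log k)$, whatever the other edges and the distributions are. On such graphs, neither prices against an adversary nor a random order without prices give a guarantee tending to $1$.
\end{abstract}

\section{Introduction}

Consider a shop with a set $V$ of $n$ items, one copy of each. Every customer has one unit of money and wants two specific items, either of which is useless alone. The owner knows these pairs and attaches a price $p_v\geq 0$ to every item $v$ before opening. She then has no further control. A customer who finds both items on the shelf and can pay for them buys them, even if this spoils two other sales. How many sales can she secure?

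In graph terms, the customers are the edges of a graph $G=(V,E)$, in which we allow parallel edges. An edge $uv$ is \emph{kept} if $p_u+p_v\leq 1$ and \emph{evicted} otherwise, and $G_p$ is the graph of kept edges. Given an arrival order, the \emph{greedy matching} $M(G_p)$ takes every kept edge whose endpoints are both free when it arrives. The benchmark is the size $\nu(G)$ of a maximum matching, and keeping all edges always yields at least half of it.

D\"urr, Mari and Schmidt-Kraepelin \cite{DMS}, following Correa et al.\ \cite{CCFPW}, let an adversary choose the order after seeing the prices. They show that the best guarantee then lies between $1/2+2/n$ and $3/5$, and note that it is at most $2/3$ on bipartite graphs. Their adversary makes all buyers act in concert. We ask how much of the loss is due to this coordination.

We therefore assume that every edge has a real arrival time, that these times are \emph{independent}, and that the seller knows their distributions. Ties are broken by a fixed order on $E$. A graph with such distributions is an \emph{instance}, and its \emph{ratio} is
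\[
 \max_p\ \Ex|M(G_p)|\,/\,\nu(G).
\]
Identical continuous distributions give the \emph{uniformly random order}, and constant times give a \emph{known order}. Randomness alone does not help: if all edges are kept, the uniformly random order guarantees only $1/2$ \cite{DF}. To our knowledge this model has not been studied, and the only available lower bound is the one inherited from the adversarial model.

A \emph{$k$-factor} is a spanning $k$-regular subgraph without parallel edges. Our results are the following.
\begin{itemize}
\item In Section~\ref{sec:upper}, we give instances of ratio at most $2/3$. We also show that on graphs with a $k$-factor, the guarantee stays bounded away from $1$ as $k$ grows if either the prices or the independence are dropped.
\item In Section~\ref{sec:lower}, we show that every instance has ratio at least $0.614$, and every bipartite instance at least $0.68$. Both numbers exceed the corresponding upper bounds for an adversarial order. For a known order, the best guarantees are exactly $2/3$ and $1$.
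\item In Section~\ref{sec:factor}, we show that every instance with a $k$-factor, $k\geq2$, has ratio at least $1-6k^{-1/3}\ln k$. This follows from a revenue guarantee that also holds for buyers with different budgets.
\end{itemize}

\subsection*{Related Work}

\paragraph{Posted Prices}
Static item prices for sequential buyers with combinatorial valuations were analyzed by Feldman, Gravin and Lucier \cite{FGL}. Correa et al.\ \cite{CCFPW} obtain a $1/(d+1)$ fraction of the optimal welfare for bundles of size at most $d$, with prices given by a fixed point argument. The work closest to ours is \cite{DMS}, which characterizes the edge sets that prices can keep. The levels in Lemma~\ref{lem:levels} below are a form of their ordered partitions. For unit-demand buyers, Cohen-Addad et al.\ \cite{CEFF} reach the optimum by changing prices between arrivals, and Eden, Feige and Feldman \cite{EFF} beat $1/2$ with static prices when values are binary.

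\paragraph{Matching under Edge Arrivals}
Dyer and Frieze \cite{DF} analyzed the greedy matching in a uniformly random order. Guruganesh and Singla \cite{GS} beat $1/2$ in this order with an online algorithm, and Feng, Li and Yang \cite{FLY} recently reached $0.5445$, and $0.5535$ on triangle-free graphs. Feng, Li and Wu \cite{FLW} and Gravin, Tang and Wang \cite{GTW} study graphs drawn from known distributions. These models are incomparable with ours. Their algorithms do not know which edges will come, but may reject any edge. Our seller knows the graph, but can reject edges only through $n$ numbers fixed in advance.

\paragraph{Techniques}
The observation that a vertex is matched once it is hit by the first edge of a neighbor is used in \cite{GTW}. To spread these first edges evenly, we run a fractional version of Gale's top trading cycles \cite{SS} in which cycles are replaced by stationary vectors, as in the continuum model of Leshno and Lo \cite{LL}. Lemma~\ref{lem:partition} is a weighted variant of crown decompositions \cite{CFJ}. Section~\ref{sec:factor} smooths demand by a small perturbation before taking a fixed point, a familiar device in equilibrium theory (see, e.g., \cite{Bud}). It also applies the Efron--Stein inequality to greedy matchings through their stability under vertex deletion, as Behnezhad, Hajiaghayi and Harris \cite{BHH} did for parallel algorithms.

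\section{Greedy matchings and first edges}\label{sec:tools}

This section provides two tools. We will freely use random prices that are independent of the arrival times. This is harmless, since some realization of the prices does at least as well as their average.

The first tool is a standard description of how the greedy matching reacts to deleting vertices. For a graph $K$ with ordered edges, let $Z(K)$ be the set of vertices of $K$ left unmatched by $M(K)$.

\begin{lemma}\label{lem:delete}
Let $K$ be a graph with ordered edges.
\begin{enumerate}
\item[(a)] If no edge of $M(K)$ has exactly one endpoint in a vertex set $T$, then $M(K-T)$ consists of the edges of $M(K)$ outside $T$.
\item[(b)] For every vertex $z$, the sets $Z(K)$ and $Z(K-z)$ differ in exactly one vertex $\phi(z)$. In particular, $\phi(z)=z$ if $z\in Z(K)$.
\item[(c)] If $K$ is bipartite with sides $L,R$ and $T\subseteq L$, then $Z(K)\cap R\subseteq Z(K-T)$.
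\end{enumerate}
\end{lemma}
\begin{proof}
An edge of $K-T$ that is not in $M(K)$ meets an earlier edge of $M(K)$. Under the assumption of (a), that earlier edge also lies in $K-T$. So (a) follows by induction along the order.

For (b), run the greedy procedure twice in parallel, with $z$ declared not free from the start in the second run. The two sets of free vertices always differ in exactly one vertex $c$, initially $z$. Indeed, the runs treat an edge differently only if it joins $c$ to a free vertex $w$. It is then taken in the run where $c$ is free, and $w$ becomes the new $c$.

If $K$ is bipartite and $z\in L$, then at all times either $c\in L$ is free only in the first run, or $c\in R$ is free only in the second. This gives (c) for $T=\{z\}$, and the general case follows by iteration.
\end{proof}

The second tool controls where the first kept edge of a vertex goes. Let $G$ be bipartite with sides $L,R$. An \emph{assignment} is a nonnegative matrix $(g_{uv})_{u\in L,v\in R}$, supported on adjacent pairs, with $\sum_v g_{uv}=1$ for all $u\in L$. The \emph{load} of $v\in R$ is $\lambda_v=\sum_u g_{uv}$.

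We describe prices by positive integer \emph{levels} $\ell$. With $D$ an upper bound on the levels, set
\begin{equation}\label{eq:prices}
 p_u=\frac12+\frac{\ell(u)}{2D}\quad(u\in L),\qquad
 p_v=\frac12-\frac{\ell(v)}{2D}\quad(v\in R).
\end{equation}
Then $uv$ is kept if and only if $\ell(u)\leq\ell(v)$. For $u\in L$, let $f(u)\in R$ be the other endpoint of the earliest kept edge at $u$.

\begin{lemma}\label{lem:levels}
Consider a bipartite instance and an assignment $g$ with positive loads. There are deterministic levels on $R$ and independent random levels on $L$ such that every $u\in L$ always keeps an edge to some $v$ with $g_{uv}>0$, and
\[
 \sum_{u\in L}\Pr[f(u)=v]=\lambda_v\qquad\text{for all }v\in R.
\]
If the order is known and $g$ is integral, all levels can be taken deterministic.
\end{lemma}
\begin{proof}
We use up a copy $\hat g$ of $g$ in rounds $j=1,2,\ldots$, building the distributions of the levels on $L$ as we go. As long as $\hat g\neq0$, round $j$ does the following.
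\begin{itemize}
\item Let $R_j$ be the set of all $v\in R$ whose column in $\hat g$ is nonzero. For each $v\in R_j$, choose $u_v\in L$ with $\hat g_{u_vv}>0$. These vertices need not be distinct.
\item For $v,w\in R_j$, let $Q_j(v,w)$ be the probability that the earliest edge between $u_v$ and $R_j$ ends in $w$. As $u_v$ is adjacent to $v$, the matrix $Q_j$ is stochastic.
\item Take a nonzero vector $\mu_j\geq0$ with $\mu_jQ_j=\mu_j$. Scale it so that $\mu_j(v)\leq\hat g_{u_vv}$ for all $v\in R_j$, with equality at least once.
\item For each $v\in R_j$, subtract $\mu_j(v)$ from $\hat g_{u_vv}$ and add it to $\Pr[\ell(u_v)=j]$.
\end{itemize}
Every round turns a positive entry of $\hat g$ to zero, so the procedure stops. Since the rows of $g$ sum to $1$, every $u\in L$ ends up with a probability distribution on levels. For $v\in R$, let $\ell(v)$ be the last $j$ with $v\in R_j$.

We have $R=R_1\supseteq R_2\supseteq\cdots$, so a vertex $u\in L$ of level $j$ keeps exactly its edges to $R_j$. It can have level $j$ only if $u=u_v$ for some $v\in R_j$, which proves the first claim. Moreover, for $w\in R_j$,
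\[
 \sum_{u\in L}\Pr[\ell(u)=j,\ f(u)=w]=\sum_{v\in R_j}\mu_j(v)Q_j(v,w)=\mu_j(w).
\]
This is the amount removed from column $w$ in round $j$, so summing over $j\leq\ell(w)$ gives $\lambda_w$.

For a known order, $Q_j$ describes a map from $R_j$ to itself. If $\hat g$ is integral, we can take for $\mu_j$ the indicator vector of a cycle of this map. Then $\hat g$ stays integral and every $u$ receives a single level.
\end{proof}

If $f(u)=v$, then $u$ is free when its earliest kept edge arrives, so $v$ is matched at that moment at the latest. The variables $f(u)$ are independent, since they depend on different levels and on disjoint sets of edges. As $\prod_u(1-\Pr[f(u)=v])\leq\eu^{-\lambda_v}$, we obtain the following.

\begin{corollary}\label{cor:first}
Under the prices of Lemma~\ref{lem:levels}, every $v\in R$ is matched with probability at least $1-\eu^{-\lambda_v}$. If the order is known and $g$ is integral, the deterministic levels match all of $R$.
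\end{corollary}

\section{Upper bounds}\label{sec:upper}

We first show what cannot be achieved. For $k=2$, the graph in the next proof is the pair of joined triangles used for an adversarial order in \cite{CCFPW}.

\begin{proposition}\label{prop:upper}
For every even $k\geq2$ there is an instance with a $k$-factor and a known order whose ratio is at most $k/(k+1)$. With parallel edges, the same holds for the uniformly random order, up to an arbitrarily small additive error. There is a bipartite instance with uniformly random order whose ratio is at most $8/9$.
\end{proposition}
\begin{proof}
Join two cliques on $k+1$ vertices by one edge $uv$. The cliques form a $k$-factor. The graph has perfect matchings, of size $k+1$, and all of them contain $uv$. Let the clique edges at $u$ or $v$ arrive first. If one of them is kept, then one of them is taken, and the greedy matching is not perfect.

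So suppose they are all evicted and a perfect matching is kept. Besides $uv$, it contains an edge $u_1u_2$ in the clique of $u$ and an edge $v_1v_2$ in the clique of $v$. Hence
\[
 p_{u_1}+p_{u_2}+2p_u+2p_v+p_{v_1}+p_{v_2}\leq4.
\]
The four evicted edges $uu_1,uu_2,vv_1,vv_2$ show that the same sum exceeds $4$, a contradiction. Thus at most $k$ edges are sold. For the uniformly random order, replace each early edge by many parallel copies. With probability close to $1$, a copy of each of them precedes all remaining edges, and the argument applies.

For the last claim, take the cycle on six vertices. If no perfect matching is kept, at most two edges are sold. If one is kept, then so is some further edge, because both perfect matchings have the same total price. With one, two or three further edges, the greedy matching fails to be perfect with probability $1/3$, at least $2/5$, and $1/3$, respectively. Its expected size is therefore at most $8/3$.
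\end{proof}

The next proposition shows that the result of Section~\ref{sec:factor} needs both prices and independence. The first example is a thickened clique with pendant edges; a similar one appears in \cite{FLW}.

\begin{proposition}\label{prop:alone}
\begin{enumerate}
\item[(a)] For every $k\geq1$ and $\epsilon>0$ there is a simple graph $G$ with a $k$-factor such that $\Ex|M(G)|\leq(1/2+\epsilon)\nu(G)$ in the uniformly random order.
\item[(b)] Let $h$ be even and let $G$ be the complete tripartite graph $K_{h,h,h}$, which is $2h$-regular. For all prices $p$ there is an order with $|M(G_p)|\leq\frac{20}{21}\nu(G)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), join a clique $A$ and an independent set $B$, both of size $h$, by a simple $k$-regular bipartite graph. Then $\nu(G)=h$. Take arrival times uniform in $[0,1]$, put $\tau=h^{-1/2}$, and let $h\to\infty$. At most $h/2$ greedy edges lie inside $A$. In expectation, $k\sqrt h$ edges between $A$ and $B$ arrive by time $\tau$. The probability that at least $s=\lceil\epsilon h/2\rceil$ vertices of $A$ are free at time $\tau$ is at most $2^h(1-\tau)^{\binom s2}=o(1)$, and every later sale uses such a vertex. Hence $\Ex|M(G)|\leq h/2+\epsilon h/2+o(h)$.

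For (b), call the classes $V_1,V_2,V_3$. Let $M$ be a smallest maximal matching of $G_p$, which is the greedy matching when its edges come first. Write $|M|=h+r$, and assume $r>0$, since otherwise we are done. At most $h$ edges of $M$ meet any one class, so $M$ has at least $r$ edges between any two classes. Form $r$ disjoint triples $ab',bc',ca'$ of edges of $M$, with $a,a'\in V_1$, $b,b'\in V_2$ and $c,c'\in V_3$. The six vertices of a triple have total price at most $3$, so one of $a'b,b'c,c'a$ is kept. By symmetry, we may assume that $a'b$ is kept for at least $r/3$ triples.

Together with the edges of $M$ between $V_1$ and $V_2$, this gives a kept matching of some size $s\geq4r/3$ between these two classes. Every edge meets $V_1\cup V_2$, so a maximal extension has at most $s+(2h-2s)$ edges. Thus $h+r\leq2h-4r/3$, which gives $|M|\leq10h/7=\frac{20}{21}\cdot\frac{3h}{2}$.
\end{proof}

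\section{Lower bounds}\label{sec:lower}

Throughout this section we assume that $G$ has a perfect matching $M^*$. This loses nothing, since the vertices missed by a maximum matching can be removed by giving them price $2$.

To use Corollary~\ref{cor:first} in a general graph, we split the graph into a part that prices can make bipartite and a part in which every maximal matching is large. We write $N(R)$ for the set of neighbors of $R$.

\begin{lemma}\label{lem:partition}
Let $G$ have a perfect matching and let $\rho\geq1$. There is a partition of $V$ into possibly empty sets $R,L,C$ with the following properties.
\begin{enumerate}
\item[(a)] The set $R$ is independent and $L=N(R)$.
\item[(b)] Every maximal matching of $G[C]$ covers at least $\frac{\rho}{1+\rho}|C|$ vertices.
\item[(c)] The bipartite graph between $L$ and $R$ has an assignment with all loads in $[1,\rho]$. It can be taken integral if $\rho$ is an integer.
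\end{enumerate}
\end{lemma}
\begin{proof}
Let $R$ be an independent set that maximizes $\rho|R|-|N(R)|$. Put $L=N(R)$ and $C=V\setminus(R\cup L)$.

Let $J$ be the set of vertices missed by a maximal matching of $G[C]$. Then $R\cup J$ is independent and its neighbors lie in $L\cup(C\setminus J)$. By the choice of $R$ we have $|C\setminus J|\geq\rho|J|$, which is (b).

Let $A\subseteq L$ and $J=N(A)\cap R$. The neighbors of $R\setminus J$ lie in $L\setminus A$, so the choice of $R$ gives $|A|\leq\rho|J|$. Consider the network with arcs of capacity $1$ from a source to $L$, arcs of infinite capacity along the edges from $L$ to $R$, and arcs of capacity $\rho$ from $R$ to a sink. By the inequality just shown, its minimum cut has capacity $|L|$. Since $M^*$ matches $R$ into $L$, there is a flow sending one unit through each vertex of $R$. Augment it along shortest paths until its value is $|L|$. This never decreases the flow on an arc into the sink, and it preserves integrality if $\rho$ is an integer. The final flow is the required assignment.
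\end{proof}

\begin{proposition}\label{prop:general}
Let $\rho=1.5936\ldots$ be the positive solution of $\rho=2(1-\eu^{-\rho})$. Every instance has ratio at least $\gamma=\rho/(1+\rho)>0.614$.
\end{proposition}
\begin{proof}
Take the partition and the assignment from Lemma~\ref{lem:partition}. Apply Lemma~\ref{lem:levels} to the edges between $L$ and $R$, price $L\cup R$ by \eqref{eq:prices}, and give price $1/2$ to all of $C$. Prices in $L$ exceed $1/2$, so the edges inside $L$ and between $L$ and $C$ are evicted. All edges at $R$ go to $L$. Hence $G_p$ is the disjoint union of $G[C]$ and the kept bipartite graph, and Corollary~\ref{cor:first} gives
\[
 \Ex|M(G_p)|\geq\sum_{v\in R}(1-\eu^{-\lambda_v})+\gamma\,\frac{|C|}{2}.
\]
The function $1-\eu^{-\lambda}-\gamma(1+\lambda)/2$ is concave. It vanishes at $\lambda=\rho$, and it is positive at $\lambda=1$ because $1-1/\eu>\gamma$. So it is nonnegative on $[1,\rho]$. Since $\sum_{v\in R}(1+\lambda_v)=|R|+|L|$, we get $\Ex|M(G_p)|\geq\gamma n/2$.
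\end{proof}

For a known order, the same argument is tight.

\begin{proposition}\label{prop:known}
Every instance with a known order has ratio at least $2/3$, and this is best possible. If its graph is bipartite, its ratio is $1$.
\end{proposition}
\begin{proof}
Repeat the previous construction with $\rho=2$ and an integral assignment. All of $R$ is matched and $|L|\leq2|R|$, so at least $|R|+|C|/3\geq n/3$ edges are sold. Proposition~\ref{prop:upper} with $k=2$ shows that this cannot be improved. For a bipartite graph, apply Corollary~\ref{cor:first} to its two sides and the assignment given by $M^*$.
\end{proof}

For bipartite graphs with arbitrary distributions, Corollary~\ref{cor:first} gives $1-1/\eu$, which is below the adversarial upper bound $2/3$. To pass this bound, we follow the vertices whose first edge is not taken.

\begin{proposition}\label{prop:bipartite}
Every bipartite instance has ratio at least $17/25=0.68$.
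\end{proposition}
\begin{proof}
Let $L,R$ be the sides, and let $v'\in L$ be the partner of $v\in R$ in $M^*$. Apply Lemma~\ref{lem:levels} to the assignment given by $M^*$, and let $K=G_p$. All loads are $1$ and $M^*$ is always kept. For $v\in R$ let $F_v=\{u\in L:f(u)=v\}$, and define the events
\[
 B_v=\{v\in Z(K-F_v)\},\qquad D_v=\{v'\in F_v\text{ and }|F_v|\geq2\}.
\]
We claim that for every outcome,
\begin{equation}\label{eq:count}
 |Z(K)\cap L|\leq\sum_{v\in R}c_v,\qquad\text{where }c_v=2-\one_{B_v}(2-\one_{D_v}).
\end{equation}

Call an edge $uv\in M(K)$, with $u\in L$, a \emph{detour} if $v\neq f(u)$. When a detour $uv$ arrives, $v$ is still free, so no kept edge at a vertex of $F_v$ has arrived yet. As $u\notin F_v$, the detour is also taken in $K-F_v$, and $B_v$ fails. Thus the number of detours is at most the number of $v$ for which $B_v$ fails.

Now suppose that $v'$ is unmatched, $B_v$ holds, and no detour starts in $F_v$. We show that $D_v$ holds. The vertex $v$ is matched because $vv'$ is kept, and every vertex of $F_v$ is unmatched or matched to $v$. If all of $F_v$ were unmatched, Lemma~\ref{lem:delete}(a) would show that $v$ is matched in $K-F_v$, contradicting $B_v$. So $v$ is matched to a vertex of $F_v$, which differs from $v'$. If $v'\notin F_v$, then Lemma~\ref{lem:delete}(a) with $T=F_v\cup\{v\}$ shows that $v'$ is unmatched in $K-F_v-v$. By $B_v$ and the same lemma, this graph has the same greedy matching as $K-F_v$. Then $M(K-F_v)$ misses both $v$ and $v'$, contradicting its maximality. So $v'\in F_v$, and $D_v$ holds.

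Hence for every unmatched $v'$, either $B_v$ fails, or a detour starts in $F_v$, or both $B_v$ and $D_v$ hold. The sets $F_v$ are disjoint, so \eqref{eq:count} follows.

Let $\pi_v=\Pr[v\in Z(K)]$. We next show that
\begin{equation}\label{eq:local}
 \Ex[c_v]\leq2-\tfrac{21}{4}\pi_v\qquad\text{for all }v\in R.
\end{equation}
Recall that $v$ is matched whenever $F_v\neq\emptyset$. If this happens with probability $1$, then \eqref{eq:local} is trivial. Otherwise let $\theta=\Pr[v\in Z(K)\mid F_v=\emptyset]$. The \emph{state} of $u\in L$ consists of its level and the arrival times of its edges. States are independent, and the state of $u$ determines $f(u)$. So for every possible value $T$ of $F_v$, the states of $L\setminus T$ have the same joint distribution given $F_v=T$ as given $F_v=\emptyset$. With Lemma~\ref{lem:delete}(c), this yields
\[
 \Pr[B_v\mid F_v=T]=\Pr[v\in Z(K-T)\mid F_v=\emptyset]\geq\theta.
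\]
Since $D_v$ is determined by $F_v$, we get $\Ex[c_v]\leq2-\theta(2-\Pr[D_v])$.

Put $t=\Pr[f(v')\neq v]$ and $q=\Pr[F_v\subseteq\{v'\}]$. By independence, $\pi_v=\theta tq$ and $\Pr[D_v]=(1-t)(1-q)$. The load of $v$ is $1$, so $\sum_{u\neq v'}\Pr[f(u)=v]=t$ and $q\leq\eu^{-t}$. It remains to verify that
\[
 2-(1-t)(1-q)-\tfrac{21}{4}tq\geq0\qquad\text{for }0\leq t\leq1,\ 0\leq q\leq\eu^{-t}.
\]
The left side is affine in $q$ and positive at $q=0$. At $q=\eu^{-t}$ it equals $\eu^{-t}\psi(t)$, where $\psi(t)=(1+t)\eu^t+1-\frac{25}{4}t$. The function $\psi$ is convex, with $\psi(0.8)>0.005$ and $-0.02<\psi'(0.8)<0$. Its tangent at $0.8$ is therefore positive on $[0,1]$, and so is $\psi$. This proves \eqref{eq:local}.

Both sides have equally many unmatched vertices. So \eqref{eq:count} and \eqref{eq:local} give $\sum_v\pi_v\leq2|R|-\frac{21}{4}\sum_v\pi_v$, that is, $\sum_v\pi_v\leq\frac{8}{25}|R|$.
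\end{proof}

\section{Lower bound for graphs with a $k$-factor}\label{sec:factor}

We now show that prices are nearly optimal when the graph has a $k$-factor for large $k$. The proof does not need equal budgets. In this section every edge $e=uv$ has a known budget $b_e\in(0,1]$ and is kept if $p_u+p_v\leq b_e$. The \emph{revenue} is the total price of the matched vertices.

\begin{proposition}\label{prop:factor}
Consider an instance with budgets in $(0,1]$. Let $k\geq2$, and let $H\subseteq E$ have no parallel edges and maximum degree at most $k$. There are prices whose expected revenue is at least
\[
 \frac1k\sum_{e\in H}b_e-3nk^{-1/3}\ln k.
\]
\end{proposition}

With unit budgets, the number of sales is at least the revenue. A $k$-factor has $kn/2$ edges and $\nu(G)\leq n/2$, so we obtain the announced bound.

\begin{corollary}\label{cor:factor}
For $k\geq2$, every instance with unit budgets and a $k$-factor has ratio at least $1-6k^{-1/3}\ln k$.
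\end{corollary}

We use the following random prices. Fix $\delta>0$ with $\delta\leq k^{-1/3}/4$ and $2\delta<b_e$ for all $e$. For every edge $uv\in H$, choose \emph{shares} $x_{uv},x_{vu}\geq0$ with $x_{uv}+x_{vu}=b_{uv}-2\delta$. Independently, every vertex $u$ \emph{picks} at most one of its edges in $H$, each with probability $1/k$, and draws $\xi_u$ uniformly from $[0,\delta]$. Its price is $x_{uv}+\xi_u$ if it picks $uv$, and $2$ if it picks nothing. Let $K$ be the graph of all kept edges of $G$. For $e=uv\in H$, put
\[
 \pi_{uv}=\Pr[u\in Z(K)\mid u\text{ picks }uv],\qquad \pi(e)=\min\{\pi_{uv},\pi_{vu}\}.
\]
The proof has two steps. First, suitable shares put the budget of every edge on an endpoint that is most likely to be sold. Second, whatever the shares are, most edges have an endpoint that is very likely to be sold.

\begin{lemma}\label{lem:shares}
There are shares for which the expected revenue is at least
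\[
 \frac1k\sum_{e\in H}(b_e-2\delta)(1-\pi(e)).
\]
\end{lemma}
\begin{proof}
Given all picks, changing each share by at most $\epsilon$ changes the distribution of the price vector by at most $n\epsilon/\delta$ in total variation. Hence every $\pi_{uv}$ is a continuous function of the shares.

Orient each edge of $H$, so that the shares are described by one coordinate $x_{uv}\in[0,b_{uv}-2\delta]$ per edge. Map this coordinate to the point of its interval closest to $x_{uv}+\pi_{vu}-\pi_{uv}$. This defines a continuous map from a box to itself, which has a fixed point by Brouwer's theorem. At a fixed point, $\pi_{uv}>\pi_{vu}$ implies $x_{uv}=0$, and $\pi_{vu}>\pi_{uv}$ implies $x_{vu}=0$. So the expected revenue is at least
\[
 \frac1k\sum_{uv\in H}\bigl(x_{uv}(1-\pi_{uv})+x_{vu}(1-\pi_{vu})\bigr)
 =\frac1k\sum_{e\in H}(b_e-2\delta)(1-\pi(e)).\qedhere
\]
\end{proof}

Independence of the arrival times enters in the second step. A vertex stays unsold only if all its neighbors in $K$ are sold. If many of these neighbors are often unsold, this requires them to be strongly correlated. But each vertex influences the status of only one vertex at a time, so such correlations cannot be widespread.

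\begin{lemma}\label{lem:few}
For all shares and all $\eta\in(0,1]$, at most $5nk^{2/3}/\eta$ edges $e\in H$ have $\pi(e)\geq\eta$.
\end{lemma}
\begin{proof}
Let $H_\eta$ be the set of these edges, let $m=|H_\eta|$, and let $d_w$ be the degree of $w$ in $H_\eta$. At every $w$ with $d_w\geq1$, sort the edges $wz\in H_\eta$ by nondecreasing $x_{wz}$, and call the first $\lceil d_w/3\rceil$ of them \emph{low at $w$}. Obtain $H'$ from $H_\eta$ by deleting, for every such $w$, the first $\lceil d_w/3\rceil-1$ edges of its list. At most $\sum_wd_w/3=2m/3$ edges are deleted, so $|H'|\geq m/3$. By construction,
\begin{equation}\label{eq:low}
 x_{wz}\leq x_{wu}\qquad\text{whenever $wz$ is low at $w$ and $uw\in H'$.}
\end{equation}
Let $d'_w\leq d_w$ be the degree of $w$ in $H'$. Let $I_w$ indicate that $w$ picks an edge that is low at $w$ and that $w\in Z(K)$. Define
\[
 X_u=\sum_{w:\,uw\in H'}\frac{I_w}{\sqrt{d_w}}\qquad(u\in V).
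\]
We have $\Ex[I_w]\geq\eta d_w/(3k)$. By convexity,
\begin{equation}\label{eq:mean}
 \sum_u\Ex[X_u]\geq\frac{\eta}{3k}\sum_wd'_w\sqrt{d_w}
 \geq\frac{\eta}{3k}\sum_w(d'_w)^{3/2}
 \geq\frac{\eta n}{3k}\Bigl(\frac{2m}{3n}\Bigr)^{3/2}.
\end{equation}

Next we bound the variances. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} states the following. If $X$ and $(X^z)_{z\in V}$ are square-integrable functions of independent variables $(\omega_z)_{z\in V}$, and $X^z$ does not depend on $\omega_z$, then $\Var X\leq\sum_z\Ex[(X-X^z)^2]$.

Allot every edge of $G$ to one of its endpoints. Let $\omega_z$ consist of the pick of $z$, the number $\xi_z$, and the arrival times of the edges allotted to $z$. These variables are independent. Define $X_u^z$ like $X_u$, with $Z(K-z)$ in place of $Z(K)$. Since $z\notin Z(K-z)$, the variable $X_u^z$ does not depend on $\omega_z$. By Lemma~\ref{lem:delete}(b), only the indicator of $w=\phi(z)$ can differ between the two definitions. It occurs in $d'_w$ of the sums, with coefficient $1/\sqrt{d_w}$. Thus $\sum_u(X_u-X_u^z)^2\leq1$ for every $z$ and every outcome, and
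\begin{equation}\label{eq:variance}
 \sum_u\Var X_u\leq n.
\end{equation}

We claim that $\Pr[X_u\leq1]\geq\eta$ for every $u$. This is clear if $d'_u=0$. Otherwise choose $uv\in H'$ with $x_{uv}$ minimum, and suppose that $u$ picks $uv$ and stays unmatched. If $uw\in H'$ and $w$ picks an edge that is low at $w$, then \eqref{eq:low} gives
\[
 p_u+p_w\leq x_{uw}+x_{wu}+2\delta=b_{uw}.
\]
So $uw$ is kept and $w$ must be matched. Hence $X_u=0$. Also $\phi(u)=u$, so $X_u^u=0$. Since $X_u^u$ is independent of the pick of $u$,
\[
 \Pr[X_u^u=0]=\Pr[X_u^u=0\mid u\text{ picks }uv]\geq\pi_{uv}\geq\eta.
\]
The claim follows because $|X_u-X_u^u|\leq1$.

By the claim and Chebyshev's inequality, $\Ex[X_u]\leq1+\sqrt{\Var(X_u)/\eta}$. Summing over $u$, and using \eqref{eq:variance} with the Cauchy--Schwarz inequality, we get $\sum_u\Ex[X_u]\leq2n/\sqrt\eta$. Comparison with \eqref{eq:mean} gives $m\leq\frac32(6k)^{2/3}n/\eta\leq5nk^{2/3}/\eta$.
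\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Take the shares of Lemma~\ref{lem:shares}. We use $|H|\leq kn/2$ for $\eta\leq k^{-1/3}$ and Lemma~\ref{lem:few} for larger $\eta$, and obtain
\[
 \frac1k\sum_{e\in H}\pi(e)=\frac1k\int_0^1\bigl|\{e\in H:\pi(e)\geq\eta\}\bigr|\,d\eta
 \leq nk^{-1/3}\Bigl(\frac12+\frac53\ln k\Bigr).
\]
Since $b_e\leq1$ and $2\delta|H|/k\leq\delta n\leq nk^{-1/3}/4$, the expected revenue is at least
\[
 \frac1k\sum_{e\in H}b_e-nk^{-1/3}\Bigl(\frac34+\frac53\ln k\Bigr).
\]
For $k\geq2$ the last parenthesis is at most $3\ln k$. Some realization of the prices achieves at least this expected revenue.
\end{proof}

\section{Final remarks}

Static prices are provably stronger against independent buyers with known arrival distributions than against coordinated ones. Their guarantee rises above the adversarial upper bounds, both on general and on bipartite graphs. On graphs with a $k$-factor it tends to $1$, so there the constant loss in Proposition~\ref{prop:alone}(b) is due entirely to the adversary.

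We determined the exact guarantee only for a known order. For arbitrary independent times it lies in $[0.614,2/3]$, and in $[0.68,8/9]$ on bipartite graphs. Is the former exactly $2/3$, so that a known order is the hardest case? For the uniformly random order, our upper bound of $2/3$ uses parallel edges, and simple graphs may behave better. With a $k$-factor, the worst loss is $O(k^{-1/3}\log k)$ and, for even $k$, at least $1/(k+1)$. We do not know the right exponent.

Our results concern the existence of prices. The random prices of Proposition~\ref{prop:bipartite} are explicit: they need at most $\nu(G)$ stationary vectors, and for the uniformly random order the matrices $Q_j$ are read off from the edge multiplicities. In contrast, Lemma~\ref{lem:partition} optimizes over independent sets and Lemma~\ref{lem:shares} uses a fixed point, and we make no claim about their running time.

\begin{thebibliography}{CCF+22}

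\bibitem[BHH19]{BHH}
S.~Behnezhad, M.~Hajiaghayi and D.~G. Harris.
Exponentially faster massively parallel maximal matching.
In \emph{FOCS}, 2019.

\bibitem[BLM13]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Bud11]{Bud}
E.~Budish.
The combinatorial assignment problem: approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy} 119(6), 2011.

\bibitem[CFJ04]{CFJ}
B.~Chor, M.~Fellows and D.~Juedes.
Linear kernels in linear time, or how to save $k$ colors in $O(n^2)$ steps.
In \emph{WG}, 2004.

\bibitem[CEFF16]{CEFF}
V.~Cohen-Addad, A.~Eden, M.~Feldman and A.~Fiat.
The invisible hand of dynamic market pricing.
In \emph{EC}, 2016.

\bibitem[CCF+22]{CCFPW}
J.~Correa, A.~Cristi, A.~Fielbaum, T.~Pollner and S.~M. Weinberg.
Optimal item pricing in online combinatorial auctions.
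In \emph{IPCO}, 2022.

\bibitem[DMS23]{DMS}
C.~D\"urr, M.~Mari and U.~Schmidt-Kraepelin.
On price-induced minmax matchings.
arXiv:2302.11902, 2023.

\bibitem[DF91]{DF}
M.~Dyer and A.~Frieze.
Randomized greedy matching.
\emph{Random Structures \& Algorithms} 2(1), 1991.

\bibitem[EFF22]{EFF}
A.~Eden, U.~Feige and M.~Feldman.
Max-min greedy matching.
\emph{Theory of Computing} 18(6), 2022.

\bibitem[FGL15]{FGL}
M.~Feldman, N.~Gravin and B.~Lucier.
Combinatorial auctions via posted prices.
In \emph{SODA}, 2015.

\bibitem[FLW26]{FLW}
Y.~Feng, H.~Li and X.~Wu.
Online matching with KIID edge arrivals.
arXiv:2606.16537, 2026.

\bibitem[FLY26]{FLY}
Y.~Feng, H.~Li and Z.~Yang.
Improved bounds for online matching with random edge arrivals.
arXiv:2611.13571, 2026.

\bibitem[GTW21]{GTW}
N.~Gravin, Z.~G. Tang and K.~Wang.
Online stochastic matching with edge arrivals.
In \emph{ICALP}, 2021. arXiv:1911.04686.

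\bibitem[GS17]{GS}
G.~Guruganesh and S.~Singla.
Online matroid intersection: beating half for random arrival.
In \emph{IPCO}, 2017.

\bibitem[LL21]{LL}
J.~D. Leshno and I.~Lo.
The cutoff structure of top trading cycles in school choice.
\emph{Review of Economic Studies} 88(4), 2021.

\bibitem[SS74]{SS}
L.~Shapley and H.~Scarf.
On cores and indivisibility.
\emph{Journal of Mathematical Economics} 1(1), 1974.

\end{thebibliography}

\end{document}
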